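# Cross-validated bandwidth selection in nonparametric regression after jittering a rounded covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Ties in a rounded covariate are often broken with random noise before a bandwidth is chosen by cross-validation. This paper determines what that step does to the Nadaraya–Watson estimator. Let $n$ be the sample size and $\delta$ the grid spacing. For a large class of noise laws, including all uniform and normal ones, the cross-validation bandwidth jumps at an explicit value of $n\delta^3$. Below this value it is asymptotically optimal. Above it, the bandwidth is $O(\delta)$ and the integrated squared error is at least of order $\delta^2$, even when the same data allow the rate $n^{-4/5}$. The bagged selector obeys the same threshold with the subsample size in place of $n$, so bagging can improve the regression estimator itself by a power of $n$. Finally, cross-validation attains the minimax rate $n^{-4/5}+\delta^4$ at all polynomially small spacings if and only if the characteristic function of the noise and its derivative vanish at the nonzero multiples of $2\pi$. Uniform noise fails this condition, and so does leaving the ties in place. Triangular noise satisfies it with the least variance.

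*Keywords:* bagging, cross-validation, jittering, Nadaraya–Watson, rounded data

## 1 Introduction

The accuracy of a kernel regression estimator depends mainly on its bandwidth. For a continuous covariate, leave-one-out cross-validation selects an asymptotically optimal one (Härdle and Marron, 1985). Its variability and its cost can be reduced by working on subsamples and rescaling. This idea was developed for densities by Marron (1987), Hall and Robinson (2009) and Barreiro-Ures et al. (2021b), and for the Nadaraya–Watson estimator by Barreiro-Ures et al. (2021a).

These methods are intended for large samples, and large samples recorded with finite precision contain many ties. In the application of Barreiro-Ures et al. (2021a), time in hospital is regressed on age for 105,235 COVID-19 patients. Before cross-validating, the authors jitter the data: a uniform variable is added to each age, and the difference of two uniform variables to each response. Their theory concerns a fixed smooth model and does not cover this step. We ask which bandwidth cross-validation selects from jittered data, and which noise should be used.

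Earlier work on ties is mostly about densities, where least squares cross-validation can degenerate (Silverman, 1986; Chiu, 1991). Żychaluk and Patil (2008) gave a remedy that is asymptotically equivalent to standard cross-validation. The work closest to ours is that of Nagler (2018a,b). For a fixed grid, he showed that suitable noise preserves densities and regression functions at the grid points, and that the jittered kernel density estimator attains minimax rates with deterministic bandwidths. He recommended cross-validation in practice and left the effect of the noise law for future research. We know of no result on the bandwidth that cross-validation selects in regression with a jittered covariate.

The answer differs from what the theory for deterministic bandwidths suggests. Uniform jittering turns the regression function into a fine staircase. A bandwidth much larger than the grid spacing $\delta$ smooths the steps away at no first-order cost. With enough data, however, cross-validation prefers to fit the steps. For the Gaussian kernel and noise uniform on one cell, we prove that the change occurs at

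$$
n\delta^3\approx 37.97\,\frac{\int\sigma^2w}{\int (m')^2wf},\tag{1}
$$

where $m$, $\sigma^2$, $f$ and $w$ are the regression, variance, design density and weight functions. There the bandwidth falls from order $n^{-1/5}$ to order $n^{-1/3}$, and the error rises from order $n^{-4/5}$ to at least order $n^{-2/3}$.

We obtain the threshold for general noise, show that bagging can avoid it, and characterize the laws for which cross-validation loses nothing in rate. The characterization shows that the triangular noise added to the response in the COVID-19 study is the one that should be added to the covariate.

Several ingredients are borrowed. Our Fourier conditions on the noise are those of Strang and Fix (1973) for reproducing linear functions. They also arise, together with the minimal variance of the triangular law, in the theory of dither, where noise is added *before* rounding (Schuchman, 1964; Gray and Stockham, 1993; Wannamaker et al., 2000). Subsampling was studied as a protection against correlated errors by Chu and Marron (1991). We control the cross-validation function conditionally on the design, following Li (1987).

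Section 2 sets out the model. Sections 3 and 4 treat the ordinary and the bagged selectors, Section 5 classifies the noise laws, and Section 6 discusses the scope of the results. All proofs are in the supplementary material that follows.

## 2 Regression model and jittered Nadaraya–Watson estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ and

$$
Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2(X).
$$

Write $x^\delta=\delta\lfloor x/\delta+1/2\rfloor$. Only $(X_i^\delta,Y_i)$ is recorded, and the analyst forms

$$
Z_i=X_i^\delta+\delta U_i,
$$

where the $U_i$ are independent copies of a variable $U$, independent of the data. The case $U=0$ leaves the ties in place. Adding a uniform variable on $(0,1)$ to an age in completed years corresponds, after shifting the grid, to $U$ uniform on $(-1/2,1/2)$. Independent centered noise added to $Y$ can be absorbed in $\varepsilon$.

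Throughout, $K$ is the standard normal density, $K_h(u)=K(u/h)/h$, and

$$
\hat m_h(x)=\frac{\sum_jK_h(x-Z_j)Y_j}{\sum_jK_h(x-Z_j)},
$$

with $\hat m_0$ defined as the limit. For a weight function $w$, the error is

$$
L_n(h)=\int\{\hat m_h(x)-m(x)\}^2w(x)f(x)\,dx.
$$

Put $\beta=m''/2+m'f'/f$, $R(K)=\int K^2=1/(2\sqrt\pi)$, and

$$
B=\int\beta^2wf,\qquad V=R(K)\int\sigma^2w,\qquad D=\int(m')^2wf.
$$

Without rounding, the asymptotic error is $Bh^4+V/(nh)$. Its minimizer and its minimum are our benchmarks:

$$
h_n=\Big(\frac{V}{4Bn}\Big)^{1/5},\qquad M_n=5Bh_n^4\asymp n^{-4/5}.
$$

## 3 Cross-validation bandwidth

Let $\hat m_h^{(-i)}$ omit the $i$-th observation. We define $\hat h_{CV,n}$ as the largest minimizer, over $0\le h\le1/\log n$, of

$$
CV_n(h)=\frac1n\sum_{i=1}^nw(Z_i)\{\hat m_h^{(-i)}(Z_i)-Y_i\}^2.
$$

The noise enters mainly through

$$
\rho(s)=E(U\mid U\equiv s\bmod 1),\qquad\kappa=E\{\rho(U)^2\}.
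$$

Indeed, Lemma S2 shows that $E(Y\mid Z=z)=m(z)-\delta m'(z)\rho(z/\delta)+O(\delta^2)$. Jittering thus adds to $m$ a ripple of period $\delta$ and squared size $\kappa D\delta^2$.

For $t>0$, let $\phi_t(u)=EK_t(u-U)$ and define the 1-periodic functions

$$
q_t(s)=\sum_{j\in\mathbb Z}\phi_t(s-j),\qquad \rho_t(s)=\frac{\sum_j(s-j)\phi_t(s-j)}{q_t(s)},\qquad \Pi_t(s)=\frac{q_{t/\sqrt2}(s)}{q_t(s)^2}.
$$

At the bandwidth $h=t\delta$, the gain from fitting the ripple and the cost in variance are measured by

$$
g(t)=\kappa-E\big[\{\rho(U)-\rho_t(U)\}^2\big],\qquad v(t)=t^{-1}E\,\Pi_t(U).
$$

Finally, let

$$
\lambda_n=\frac{nD\delta^3}{V},\qquad \frac1{\lambda_c}=\sup_{t>0}\frac{g(t)}{v(t)}.
$$

The constant $\lambda_c$ depends only on the law of $U$.

### 3.1 Asymptotic results

We work under these conditions.

- **A1.** The functions $m$, $f$ and $\sigma^2$ are bounded. They are twice continuously differentiable on an open interval $I$ on which $f>0$. The weight $w\ge0$ is Lipschitz, with compact support in $I$, and $B>0$ (hence $D>0$).
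- **A2.** $\inf\sigma^2>0$, and $\sup_xE(|\varepsilon|^k\mid X=x)<\infty$ for every $k$.
- **A3.** The law of $U$ is fixed, $EU=0$, and $E(|U|^3\mid U\bmod1)$ is bounded. Either $U$ has a density or $U=0$.
- **A4.** The spacing $\delta=\delta_n$ satisfies $0<\delta\le n^{-a}$ for some $a>0$. Without loss of generality, $a\le1/10$.

The moment condition in A3 holds for bounded and for normal noise. We write w.h.p. for "with probability $1-O(n^{-k})$ for every $k$". A quantity is $o(1)$ w.h.p. if, for each $\epsilon>0$, its modulus is at most $\epsilon$ w.h.p. The letters $c$ and $C$ denote positive constants that may change between occurrences.

Lemma 3.1 shows that, on a fine grid, jittering costs nothing if the right bandwidth is used. Lemma 3.2 describes the criterion that has to find that bandwidth.

**Lemma 3.1.** *Under A1–A4, w.h.p. and uniformly for $\max(n^{a-1},\delta\sqrt{\log n})\le h\le1/\log n$,*

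$$
L_n(h)=\{1+o(1)\}\{Bh^4+V/(nh)\}.
$$

In particular, $L_n(h_n)/M_n\to1$ in probability, for every noise law satisfying A3, provided that

$$
\delta\sqrt{\log n}=o(n^{-1/5}).\tag{2}
$$

**Lemma 3.2.** *Assume A1–A4 and $\lambda_n=O(1)$, and fix $t_0>0$. There is a random variable $\xi_n$, not depending on $h$, such that w.h.p. and uniformly for $\max(n^{a-1},t_0\delta)\le h\le1/\log n$,*

$$
CV_n(h)=\xi_n+Bh^4+\frac{V}{n\delta}\{v(h/\delta)-\lambda_ng(h/\delta)\}+o\Big(h^4+\frac1{nh}\Big).
$$

Two minima therefore compete, one near $h_n$ and one at the scale of the grid.

**Theorem 3.1.** *Assume A1–A4 and $\kappa>0$. Then $0<\lambda_c<\infty$, and the following statements hold w.h.p.*

1. *If $\limsup\lambda_n<\lambda_c$, then $\hat h_{CV,n}=\{1+o(1)\}h_n$ and $L_n(\hat h_{CV,n})=\{1+o(1)\}M_n$.*
2. *If $\liminf\lambda_n>\lambda_c$, then $\hat h_{CV,n}\le C\delta$ and $L_n(\hat h_{CV,n})\ge c\delta^2$. In particular, $L_n(\hat h_{CV,n})/M_n\ge cn^{2/15}$.*
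3. *If $\lambda_n=O(1)$, then either $\hat h_{CV,n}=\{1+o(1)\}h_n$ or $c\delta\le\hat h_{CV,n}\le C\delta$.*
4. *If $\lambda_n\to\lambda\in(\lambda_c,\infty)$, the distance from $\hat h_{CV,n}/\delta$ to the set of minimizers of $v-\lambda g$ is $o(1)$. Moreover, at $h=\hat h_{CV,n}$,*
$$\int\{\hat m_h(x^\delta)-m(x^\delta)\}^2w(x)f(x)\,dx\ge c\delta^2.$$

By part 3, no intermediate order of bandwidth is selected, even at the threshold. By part 4, the damage remains if the estimator is evaluated only at the grid points.

**Corollary 3.1.** *Assume A1–A4, with $U$ uniform on $(-1/2,1/2)$. Then $\kappa=1/12$ and*

$$
\frac1{\lambda_c}=\max_{t>0}\ t\sum_{k\ge1}\frac{2e^{-2\pi^2k^2t^2}-e^{-4\pi^2k^2t^2}}{2\pi^2k^2}.
$$

*If $\lambda_n\to\infty$, then w.h.p. $\hat h_{CV,n}=o(\delta)$ and $L_n(\hat h_{CV,n})=\{1+o(1)\}D\delta^2/12$.*

Numerically, the maximum is attained at $t\approx0.18$ and $\lambda_c\approx134.6$. Multiplying by $R(K)$ gives the constant in (1). Beyond the threshold, the error never again falls below order $\delta^2$, an accuracy that a sample of size of order $\delta^{-5/2}$ already provides.

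## 4 Bagged cross-validation bandwidth

Draw $N$ subsamples of size $r$ from the jittered sample, independently of one another and each without replacement. Let $\hat h_{r,1},\dots,\hat h_{r,N}$ be their cross-validation bandwidths, defined as in Section 3 with $r$ in place of $n$. The selector of Barreiro-Ures et al. (2021a) is

$$
\hat h(r,N)=\Big(\frac rn\Big)^{1/5}\frac1N\sum_{i=1}^N\hat h_{r,i}.
$$

### 4.1 Asymptotic results

Write $\lambda_r=rD\delta^3/V$, where still $\delta=\delta_n$. We add one condition.

- **A5.** $r\to\infty$ and $r=o(n)$. The sequence $N\ge1$ is arbitrary.

**Theorem 4.1.** *Assume A1–A5 and $\kappa>0$. The following limits hold in probability.*

1. *If $\limsup\lambda_r<\lambda_c$, then $\hat h(r,N)/h_n\to1$. If (2) also holds, then $L_n\{\hat h(r,N)\}/M_n\to1$.*
2. *If $\liminf\lambda_r>\lambda_c$, then $\hat h(r,N)/\delta\to0$, and $L_n\{\hat h(r,N)\}\ge c\delta^2$ with probability tending to one.*
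3. *If $\lambda_r=O(1)$ and $N\to\infty$, then $\hat h(r,N)/h_n-p_r\to0$, where $p_r=P(\hat h_{r,1}>h_r/2)$.*

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\delta=n^{-\theta}$ with $1/5<\theta<1/3$, and let $r=o(\delta^{-3})$. With probability tending to one,*

$$
\frac{L_n(\hat h_{CV,n})}{L_n\{\hat h(r,N)\}}\ge c\,n^{4/5-2\theta}.
$$

With an unrounded covariate this ratio tends to one, since both selectors are asymptotically optimal. Here its exponent can be arbitrarily close to $2/5$. The rule $r=o(\delta^{-3})$ involves no unknown quantity.

## 5 Choosing an optimal noise distribution

Let $\varphi(u)=Ee^{iuU}$. We have $\kappa=0$ exactly when all the Fourier coefficients $E\{\rho(U)e^{2\pi ikU}\}=-i\varphi'(2\pi k)$ vanish. This fails for the usual choices of noise:

- If $U$ has a density supported in an interval of length one, then $\rho(U)=U$.
- For the centered laws in the class of Nagler (2018a, Definition 2), $\rho(s)=s$ near zero.
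- For a normal law, $\varphi'(2\pi)\ne0$.
- For the uniform law on $(-b,b)$, the conditions at $k=1,2$ require $\tan u=u$ and $\tan2u=2u$ with $u=2\pi b$. These force $u=0$.

**Theorem 5.1.** *Assume A1–A3.*

1. *The ratio $L_n(\hat h_{CV,n})/M_n$ tends to one in probability for every sequence $\delta$ satisfying (2) if and only if $\varphi'(2\pi k)=0$ for all $k\in\mathbb Z$.*
2. *The bound $L_n(\hat h_{CV,n})=O_P(n^{-4/5}+\delta^4)$ holds for every sequence $\delta$ satisfying A4 if and only if*
$$\varphi(2\pi k)=\varphi'(2\pi k)=0\quad\text{for all }k\in\mathbb Z\setminus\{0\}.\tag{3}$$
3. *Under (3), this bound is uniform over the class of twice continuously differentiable $m$ with $|m|$, $|m'|$ and $|m''|$ bounded by a given constant. For a uniform design and normal errors, no estimator based on the rounded data attains a smaller order uniformly over that class.*

The choice $U=0$ satisfies the condition in part 1, but not (3). On fine grids, ties in the covariate are therefore harmless, and removing them with uniform noise can only do damage at first order. To attain the optimal rate at every spacing, noise is needed, and it must satisfy (3).

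**Corollary 5.1.** *Every law with the property in part 2 of Theorem 5.1 has $\operatorname{var}U\ge1/6$. Equality holds only for the triangular density $(1-|u|)_+$, which has that property.*

This is the law of the difference of two independent uniform variables on $(0,1)$.

## 6 Discussion

The threshold can lie at ordinary sample sizes. Take model M1 of Barreiro-Ures et al. (2021a), where $m(x)=2x$ and $\sigma=0.1$, with $w$ close to the indicator of $(0,1)$. If the covariate is recorded to two decimals, formula (1) gives $n\approx95{,}000$. This is only a first-order figure, since the two minima in Lemma 3.2 are separated by the slowly growing factor $n^{2/15}$.

Our results do not indicate that the COVID-19 analysis was affected. Its reported bandwidths, 1.84 and 1.52 years, are far above $0.18\delta$, as expected below the threshold.

The proofs cover one covariate, the Gaussian kernel, a weight that removes boundary effects, and spacings that tend to zero. We have not determined the limit of $p_r$ when $\lambda_r\to\lambda_c$. Other natural extensions are to several rounded covariates and to local linear smoothing.

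## Supplementary material

### S1 Auxiliary results

Conditions A1–A4 are in force. We write $t=h/\delta$, $s=x/\delta$, and

$$
h_*=n^{a-1},\qquad\eta=a/4\le1/40,\qquad A(h)=h^4+\frac1{nh}\ge n^{-4/5}.
$$

Let $\mu(dx)=w(x)f(x)\,dx$, with $L_2$ norm $\|\cdot\|_\mu$. Fix a compact interval $I_0\subset I$ whose interior contains the support of $w$. Put

$$
m_\delta(z)=E(Y\mid Z=z),\qquad\sigma_\delta^2(z)=\operatorname{var}(Y\mid Z=z),\qquad\bar m_h(x)=\frac{E\{K_h(x-Z)Y\}}{EK_h(x-Z)}.
$$

Define the $\delta$-periodic measure $\nu_\delta=\delta\sum_j\mathrm{Law}\{\delta(j+U)\}$. If $F$ is Lipschitz with support in $I_0$, and $\Pi$ is bounded and 1-periodic, then

$$
\int F(z)\Pi(z/\delta)\,\nu_\delta(dz)=E\Pi(U)\int F+O\{\delta\,\mathrm{Lip}(F)\,E|\Pi(U)|\}.\tag{S1}
$$

This follows on replacing $F$ by its mean on each cell. The case of $U$ uniform on a cell gives the corresponding formula for Lebesgue measure.

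**Lemma S1.**

*(a) For $t\le1$, $\sum_j(s-j)^2\phi_t(s-j)\le Cq_t(s)$. For $t\ge1$, $q_t\ge1/2$ and $|q_t-1|\le Ce^{-t^2}$. For all $t>0$, $|\rho_t|+|g(t)|\le Ce^{-t^2}$. Also, $tv(t)\to1$ as $t\to\infty$.*

*(b) Suppose that $U$ has a density, and let $q$ be the periodic density of $U\bmod1$. As $t\to0$, $q_t\to q$ and $\rho_t\to\rho$ almost everywhere on $\{q>0\}$. The function $g$ is continuous on $[0,\infty)$ with $g(0)=\kappa$, and $\inf_{t>0}tv(t)>0$.*

*Proof.* For $t\le1$, comparison with the largest summand gives

$$
\sum_j(y-j)^2K_t(y-j)\le C\sum_jK_t(y-j).
$$

Now use $(s-j)^2\le2U^2+2(s-j-U)^2$. Since $\sum_jK_t(s-j-U)$ depends only on $U\bmod1$, A3 yields the first claim. It implies $|\rho_t|\le C$ for $t\le1$.

The Fourier coefficients of $q_t$ and $q_t\rho_t$ are, respectively,

$$
\varphi(2\pi k)e^{-2\pi^2k^2t^2},\qquad-i\{\varphi'(2\pi k)-2\pi kt^2\varphi(2\pi k)\}e^{-2\pi^2k^2t^2}.\tag{S2}
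$$

At $k=0$ they equal 1 and 0. Summing over $k\ne0$ proves the rest of (a), because $g=E\{2\rho\rho_t-\rho_t^2\}(U)$ and $\rho$ is bounded.

For (b), note that $q_t=K_t*q$ and

$$
q_t\rho_t(s)=K_t*(q\rho)(s)+\int uK_t(u)q(s-u)\,du,
$$

where the last term is $O\{tq_{2t}(s)\}$. The stated limits hold at Lebesgue points. Continuity of $g$ follows by bounded convergence. Fatou's lemma gives $\liminf_{t\to0}tv(t)\ge E\{1/q(U)\}>0$, and $tv(t)$ is positive and continuous, with limit one at infinity. ∎

**Lemma S2.** *The law of $Z$ has a density $f_\delta$ with respect to $\nu_\delta$. Uniformly on compact subsets of $I$, outside a $\nu_\delta$-null set,*

$$
f_\delta=f+O(\delta),\qquad\sigma^2_\delta=\sigma^2+O(\delta),\qquad m_\delta(x)=m(x)-\delta\rho(s)m'(x)+O(\delta^2).\tag{S3}
$$

*Uniformly for $x\in I_0$ and $0<h\le2/\log n$, we have $EK_h(x-Z)=q_t(s)\{f(x)+o(1)\}$ and*

$$
\bar m_h(x)=m(x)+\beta_h(x)-\delta\rho_t(s)m'(x)+O(\delta^2+\delta h).\tag{S4}
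$$

*Here $\beta_h=\{K_h*(mf)\}/(K_h*f)-m$ satisfies $\beta_h=h^2\beta+o(h^2)$ and $\beta_h'=O(h)$.*

*Proof.* Let $F=\chi f$, where $\chi$ is $1$, $m$ or $m^2+\sigma^2$. Put $\bar F(y)=\int_{-1/2}^{1/2}F(y+\delta u)\,du$. For $x$ in a compact subset of $I$, A1 gives

$$
|F(y)-F(x)-(y-x)F'(x)|\le C(y-x)^2\quad\text{for all }y\in\mathbb R.\tag{S5}
$$

Summing over cells and conditioning on $U\bmod1$, we obtain, for bounded $\psi$,

$$
E\{\chi(X)\psi(Z)\}=\int\psi(x)\,E\{\bar F(x-\delta U)\mid U\equiv s\}\,\nu_\delta(dx).
$$

By (S5) and A3, the conditional expectation is $F(x)-\delta\rho(s)F'(x)+O(\delta^2)$. Taking ratios proves (S3).

Next consider the linear operator

$$
\mathcal KF(x)=\int F(y)\,EK_h(x-y^\delta-\delta U)\,dy=\sum_j\phi_t(s-j)\bar F(j\delta),
$$

so that $\mathcal KF(x)=E\{\chi(X)K_h(x-Z)\}$. We claim that

$$
\mathcal KF(x)=q_t(s)\{K_h*F(x)-\delta\rho_t(s)F'(x)+O(\delta^2+\delta h)\}.\tag{S6}
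$$

The linear Taylor polynomial of $F$ at $x$ contributes exactly $q_t(F-\delta\rho_tF')$. Let $\tilde F$ be the Taylor remainder. Then $K_h*\tilde F(x)=K_h*F(x)-F(x)=O(h^2)$.

If $t\le1$, Lemma S1 gives $\mathcal K\tilde F(x)=O(q_t\delta^2)$, and (S6) follows. If $t\ge1$, then

$$
|\mathcal K\tilde F(x)-K_h*\tilde F(x)|\le CE\int_{|u|\le\delta(|U|+1/2)}\int y^2|K_h'(y-u)|\,dy\,du\le C(\delta h+\delta^3/h)\le C\delta h.
$$

Since $q_t\ge1/2$ and $h^2|q_t-1|\le C\delta h$, (S6) holds again. Taking ratios gives (S4).

The expansion of $\beta_h$ is the usual Taylor expansion. The bound on $\beta_h'$ follows from $(K_h*F)'=F'+O(h)$, a consequence of (S5). ∎

Let $e_i=Y_i-m_\delta(Z_i)$. Given $\mathcal Z=(Z_1,\dots,Z_n)$, these variables are independent and centered, with bounded moments of every order and variances bounded below. Write $\hat m_h(x)=\sum_j\ell_j(x)Y_j$, and define

$$
R_n(h)=\frac1n\sum_iw(Z_i)\,E\big[\{\hat m_h^{(-i)}(Z_i)-m_\delta(Z_i)\}^2\mid\mathcal Z\big].
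$$

For a nonrandom measure $\tau$ on $I_0$ of bounded mass, put

$$
L_\tau=\int(\hat m_h-m)^2d\tau,\qquad\bar L_\tau=E(L_\tau\mid\mathcal Z),\qquad\omega_\tau=\max_j\int\ell_j\,d\tau.
$$

**Lemma S3.** *W.h.p., simultaneously for all $h\ge0$,*

$$
\Big|CV_n(h)-\frac1n\sum_iw(Z_i)e_i^2-R_n(h)\Big|\le n^\eta\big\{\sqrt{R_n(h)/n}+1/n\big\},\tag{S7}
$$

$$
|L_\tau-\bar L_\tau|\le n^\eta\big\{\sqrt{\omega_\tau\bar L_\tau}+1/n\big\}.\tag{S8}
$$

*Consequently, w.h.p.,*

$$
R_n(\hat h_{CV,n})\le\{1+o(1)\}\min_{h\le1/\log n}R_n(h)+o(n^{-4/5}).\tag{S9}
$$

*Proof.* We use Theorem 2 of Whittle (1960). For independent centered $e_i$ with bounded moments of order $2k$, where $k\ge2$, it gives

$$
E|u^Te|^k\le C_k\|u\|^k,\qquad E|e^T\Lambda e-Ee^T\Lambda e|^k\le C_k\|\Lambda\|_F^k,
$$

where $\|\cdot\|_F$ is the Frobenius norm.

Condition on $\mathcal Z$ and label the $Z_i$ in increasing order. Let $S$ be the leave-one-out smoothing matrix. It has zero diagonal and unit row sums. For $j\ne i$, at least $|i-j|$ entries of row $i$ are as large as $S_{ij}$, so $S_{ij}\le1/|i-j|$. The column sums, and hence $\|S\|_{\rm op}^2$, are at most $2(1+\log n)$.

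Put $W=\mathrm{diag}\{w(Z_i)\}$ and $d=(S-\mathrm{Id})(m_\delta(Z_i))_i$. The difference in (S7), multiplied by $n$, is

$$
2d^TW(S-\mathrm{Id})e+\{e^TS^TWSe-E(e^TS^TWSe\mid\mathcal Z)\}-2e^TWSe.
$$

The last term has mean zero. Since $nR_n\ge\|W^{1/2}d\|^2+c\|W^{1/2}S\|_F^2$, each of the three norms in Whittle's inequality is at most $C(nR_n\log n)^{1/2}$. Markov's inequality, with $k$ large, proves (S7), with a factor $1/2$ to spare, on any $\mathcal Z$-measurable set of polynomially many bandwidths.

Each off-diagonal entry of $S$ is the reciprocal of a convex function of $h^{-2}$. It is therefore unimodal in $h$, with total variation at most two. Hence $O(n^{12})$ bandwidths approximate every $S(h)$ within $n^{-10}$ in the sum of absolute entries. Since $\max|e_i|\le n$ w.h.p., the bound extends to all $h$.

For (S8), put $\Lambda=\int\ell\ell^Td\tau$ and $b=E(\hat m_h\mid\mathcal Z)-m$. Then

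$$
L_\tau-\bar L_\tau=2\Big(\int b\,\ell\,d\tau\Big)^Te+e^T\Lambda e-E(e^T\Lambda e\mid\mathcal Z).
$$

The row sums of $\Lambda$ are at most $\omega_\tau$, so $\|\Lambda\|_{\rm op}\le\omega_\tau$. It follows that

$$
\Big\|\int b\,\ell\,d\tau\Big\|^2\le\omega_\tau\int b^2d\tau,\qquad \|\Lambda\|_F^2\le\omega_\tau\operatorname{tr}\Lambda.
$$

Both are $O(\omega_\tau\bar L_\tau)$. The same approximation argument, in the norm $\sum_j\int|\ell_j|\,d\tau$, proves (S8).

Finally, $n^\eta\sqrt{R_n/n}\le n^{-\eta}R_n+n^{3\eta-1}$, which gives (S9). ∎

For the next lemma, put

$$
\mathcal B(h)=E\big[w(Z)\{\bar m_h(Z)-m_\delta(Z)\}^2\big],\qquad\Delta=\frac{(h+\delta)\log n}{\sqrt{nh}}.
$$

Since $\Delta^2/(h+\delta)=\log^2n/n+\delta\log^2n/(nh)$, we have, uniformly for $h\le1/\log n$,

$$
\Delta^2=o\Big(n^{-4/5}+\frac1{nh}\Big),\qquad2\delta\Delta\le\delta^2(\delta+h)+o\{A(h)\}.\tag{S10}
$$

**Lemma S4.** *Fix $t_0>0$; if $U\bmod1$ is uniform, $t_0=0$ is also allowed. W.h.p., uniformly for $\max(h_*,t_0\delta)\le h\le1/\log n$,*

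$$
R_n(h)=\{\mathcal B(h)^{1/2}+O(\Delta)\}^2+\{1+o(1)\}\frac{Vv(t)}{n\delta},\tag{S11}
$$

$$
L_n(h)=\{1+o(1)\}\Big\{\|\bar m_h-m\|_\mu^2+\frac V{nh}\int_0^1\Pi_t\Big\}+o(n^{-4/5}),\tag{S12}
$$

$$
\min_{0\le h'\le h}R_n(h')\ge c_1\frac{v(t)}{n\delta},\tag{S13}
$$

*where $c_1>0$ does not depend on $t_0$.*

*Proof.* Fix $\gamma>0$. Call $(x,h)\in I_0\times[h_*,1/\log n]$ *regular* if $\gamma\le q_u(s)\le1/\gamma$ for all $u\ge t/2$. We first show that, w.h.p. and uniformly over regular pairs,

$$
\begin{gathered}
\sum_j\ell_j(x)m_\delta(Z_j)=\bar m_h(x)+O(\Delta),\qquad\ell_j(x)\le CK_h(x-Z_j)/n,\\
\sum_j\ell_j(x)^2\sigma_\delta^2(Z_j)=\{1+o(1)\}\frac{R(K)\sigma^2(x)\Pi_t(s)}{nhf(x)}.
\end{gathered}\tag{S14}
$$

By Lemma S2 and boundedness, almost surely,

$$
|m_\delta(Z)-\bar m_h(x)|+|\sigma_\delta^2(Z)-\sigma^2(x)|\le C(|Z-x|+h+\delta).
$$

Moreover, $(|u|+h+\delta)K_h(u)\le C(h+\delta)K_{2h}(u)$, and $EK_{2h}(x-Z)\le C$ at regular pairs. The centered variable $K_h(x-Z)\{m_\delta(Z)-\bar m_h(x)\}$ is thus bounded by $C(h+\delta)/h$ and has variance at most $C(h+\delta)^2/h$. By Bernstein's inequality, its sample mean is $O(\Delta)$ outside an event of probability $2\exp(-c\log^2n)$.

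In the same way, the sample means of $K_h(x-Z)$ and $K_{h/\sqrt2}(x-Z)\sigma_\delta^2(Z)$ are $q_t(s)f(x)+o(1)$ and $q_{t/\sqrt2}(s)f(x)\sigma^2(x)+o(1)$. All the sample means and their expectations are Lipschitz on the set of regular pairs, with constants polynomial in $n$. A union bound over a polynomial net makes the estimates uniform.

Since $K_h^2=R(K)h^{-1}K_{h/\sqrt2}$, this proves (S14). Removing one summand changes none of these estimates, so (S14) also holds for the leave-one-out weights.

In the range of the lemma, every pair is regular for a suitable $\gamma$, because wrapped normal densities of scale at least $t_0/2$ are uniformly bounded above and below. If $U\bmod1$ is uniform, then $q_u\equiv1$.

Apply (S14) at $x=Z_i$ and average over $i$. The summands $w(Z_i)(\bar m_h-m_\delta)^2(Z_i)$ lie in $[0,C(h+\delta)^2]$ and have variance at most $C(h+\delta)^2\mathcal B$. By Bernstein's inequality and a net in $h$, the square root of their mean is $\mathcal B^{1/2}+O(\Delta)$. Likewise, the mean of the bounded variables $(w\sigma^2/f)(Z_i)\Pi_t(Z_i/\delta)$ is $tv(t)\int w\sigma^2+o(1)$, by (S1) and (S3). This proves (S11).

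To obtain (S12), integrate (S14) against $\mu$. Then use (S1), (S10), and (S8) with $\omega_\mu\le C/n$.

Finally, a sum of squared Gaussian weights is nonincreasing in $h$. Its logarithm is $\Psi(2u)-2\Psi(u)$, where $u=1/(2h^2)$ and $\Psi(u)=\log\sum_je^{-u(x-Z_j)^2}$ is convex. Since $\sigma_\delta^2$ is bounded above and below, the variance part of (S11) gives (S13). ∎

**Lemma S5.** *Suppose that $U$ has a density. The following hold w.h.p.*

*(a) $L_n(h)\ge c/\{n\max(h,h_*)\}$ for all $h\le\delta$.*

*(b) If $0<\epsilon<\kappa$, then $L_n(t\delta)\ge c\delta^2$ for all $t$ in $\mathcal T_\epsilon=\{t\ge0:g(t)\ge\epsilon\}$.*

By Lemma S1, $\mathcal T_\epsilon$ is compact and contains an interval $[0,t_0]$ with $t_0>0$.

*Proof.* Let

$$
G=\{s\in[0,1):\gamma\le q_u(s)\le1/\gamma\text{ for all }u>0\}.
$$

As $\gamma\downarrow0$, these sets increase to $\{q>0\}$, up to a null set. Fix $\gamma$ so that $G$ has positive measure and, if $\kappa>0$, $\int_G\rho^2>0$. Let $\tau$ be the restriction of $\mu$ to $\{x:s\bmod1\in G\}$. Since $q\ge\gamma$ almost everywhere on $G$, (S3) gives $\tau\le C\,\mathrm{Law}(Z)$.

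W.h.p., each of the $n+1$ gaps determined by the $Z_i$ has $\mathrm{Law}(Z)$-mass at most $\log^2n/n$. On the $k$-th gap to either side of $Z_j$, we have $\ell_j\le1/k$. Hence $\omega_\tau\le C\log^3n/n$ for every $h$.

Fix $T$ and let $h\le T\delta$. By (S14) and the monotonicity of $\sum_j\ell_j^2$,

$$
\bar L_\tau\ge\frac c{n\max(h,h_*)}\ge c\,n^{a-1}.
$$

As $2\eta<a$, (S8) gives $L_n\ge L_\tau\ge\bar L_\tau/2$. This proves (a). It also proves (b) when $h\le h_*$, because $1/(nh_*)=n^{-a}\ge\delta^2$.

For $h_*\le h\le T\delta$ we have $\Delta=o(\delta)$. Thus (S14), (S4) and (S1) give

$$
\bar L_\tau\ge D\delta^2\int_G\rho_t^2-o(\delta^2).
$$

With $\rho_0=\rho$, the integral is continuous in $t\ge0$ and positive at zero. For positive $t\in\mathcal T_\epsilon$, the function $\rho_t$ is real analytic by (S2), and it is not identically zero because $g(t)\ne0$. The integral is therefore positive throughout the compact set $\mathcal T_\epsilon$, which proves (b). ∎

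### S2 Proofs of the main results

Write $\hat h=\hat h_{CV,n}$ and $\hat t=\hat h/\delta$. Random inequalities below hold w.h.p.

**Proof of Lemma 3.1.** In the stated range, $e^{-t^2}\le1/n=o(h)$ and $\delta=o(h)$. Lemma S1 and (S4) give $\Pi_t=1+o(1)$ and $\bar m_h-m=h^2\beta+o(h^2)$. Substitute these in (S12). ∎

**Proof of Lemma 3.2.** By (S3) and (S4),

$$
\bar m_h-m_\delta=\delta(\rho-\rho_t)m'+\beta_h+O(\delta^2+\delta h).
$$

Consequently,

$$
\mathcal B(h)=\int wf\{\delta(\rho-\rho_t)m'+\beta_h\}^2d\nu_\delta+O(\delta^3+\delta^2h+\delta h^3).
$$

Expand the square and apply (S1). The two squared terms give

$$
D\delta^2\{\kappa-g(t)\}+O(\delta^3)\qquad\text{and}\qquad\{B+o(1)\}h^4+O(\delta h^3).
$$

Since $E\rho(U)=0$ and $\mathrm{Lip}(wfm'\beta_h)=O(h)$, the cross term is $O(\delta h^2e^{-t^2}+\delta^2h)=O(\delta^2h)$. Also, $2\delta h^3\le\delta^2h+h^5$ and $\mathcal B^{1/2}\le C(\delta+h^2)$. Combining these facts with (S10) and (S11), we obtain

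$$
R_n(h)=D\delta^2\{\kappa-g(t)\}+Bh^4+\frac{Vv(t)}{n\delta}+O\{\delta^2(\delta+h)\}+o\{A(h)\}.\tag{S15}
$$

No bound on $\lambda_n$ has been used so far.

Now let $\delta\le Cn^{-1/3}$. Then $\delta^3\le ChA(h)$. The weighted arithmetic–geometric mean inequality gives $A(h)\ge hn^{-3/5}$, so $\delta^2h\le Cn^{-1/15}A(h)$. Finally, $R_n\le C\{\delta^2+A(h)\}$, so the right side of (S7) is

$$
O\{n^{\eta-5/6}+n^{\eta-1/2}A(h)^{1/2}\}=o\{A(h)\}.
$$

The lemma follows with $\xi_n=n^{-1}\sum_iw(Z_i)e_i^2+\kappa D\delta^2$. ∎

**Proof of Theorem 3.1.** Since $\kappa>0$, $U$ has a density. By Lemma S1, $g/v$ is bounded, and it is positive for small $t$. Hence $0<\lambda_c<\infty$.

*Parts 1 and 3.* Let $\lambda_n=O(1)$. Comparing with $h_n$ in (S9) and (S15) gives $R_n(\hat h)\le Cn^{-2/3}$. For $h\le\max(h_*,t_0\delta)$, (S13) gives

$$
R_n(h)\ge c\min(n^{-a},n^{-2/3}/t_0).
$$

Neither constant depends on $t_0$. For $t_0$ small, $\hat h$ therefore lies in the range of Lemma 3.2.

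By Lemma S1, there are $\epsilon>0$ and $T<\infty$ such that $v(t)-\lambda_ng(t)\ge\epsilon v(t)$ for $t>T$ and all large $n$. In part 1 we may take $T=0$, by the definition of $\lambda_c$.

If $\hat t\le T$, the second alternative of part 3 holds. Otherwise, Lemma 3.2 gives

$$
cA(\hat h)\le CV_n(\hat h)-\xi_n\le CV_n(h_n)-\xi_n=\{1+o(1)\}M_n,
$$

so $\hat h\asymp n^{-1/5}$. For bandwidths of that order $t\to\infty$, and

$$
CV_n(h)-\xi_n=\{1+o(1)\}\{Bh^4+V/(nh)\}.
$$

Thus $\hat h=\{1+o(1)\}h_n$, and Lemma 3.1 gives the error.

*Part 2.* Here $\delta\ge cn^{-1/3}$. Choose $t_1>0$ and $\epsilon>0$ such that $g(t_1)-v(t_1)/\lambda_n\ge3\epsilon$ for all large $n$. Comparing with $t_1\delta$ in (S9) and (S15) gives

$$
R_n(\hat h)\le D\delta^2(\kappa-2\epsilon).
$$

Choose $t_0>0$ with $[0,t_0]\subset\mathcal T_\epsilon$. For $t\ge t_0$, (S15) gives $R_n(h)\ge D\delta^2\{\kappa-g(t)-o(1)\}$, because $Bh^4+Vv(t)/(n\delta)\ge cA(h)$. Hence $\hat t\in\mathcal T_\epsilon$. This set is bounded, and Lemma S5(b) applies.

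*Part 4.* The function $v-\lambda g$ is continuous and takes negative values. It tends to $\infty$ at zero and to zero at infinity. By parts 2 and 3, a compact subinterval of $(0,\infty)$ contains $\hat t$ and all the minimizers of this function. On that interval, $n\delta\{CV_n(t\delta)-\xi_n\}/V$ converges uniformly to $v-\lambda g$. This proves the first claim.

For the second, let $\tau$ be the image of $\mu$ under rounding. For $h\asymp\delta$, (S14) gives $\omega_\tau\le C/n$ and $\bar L_\tau\ge c/(n\delta)\ge c\delta^2$. Now apply (S8). ∎

**Proof of Corollary 3.1.** Here $q_t\equiv1$, $v(t)=1/t$, and $\rho(s)=s$ for $|s|<1/2$. By (S2) and Parseval's identity,

$$
\kappa-g(t)=\sum_{k\ge1}\frac{(1-e^{-2\pi^2k^2t^2})^2}{2\pi^2k^2}.
$$

This gives the formula for $\lambda_c$, and it shows that $\kappa-g$ increases strictly from zero.

Let $\lambda_n\to\infty$. Taking $t_1$ arbitrarily small in the proof of part 2 gives $R_n(\hat h)=o(\delta^2)$, and then (S15) gives $\hat t=o(1)$. Now use Lemma S4 with $t_0=0$. By (S13), $\hat h\ge h_*$ and $1/(n\hat h)=o(\delta^2)$. Since $\int_0^1\rho_t^2\to1/12$ as $t\to0$, the result follows from (S12), (S4) and (S1). ∎

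**Proof of Theorem 4.1.** Each subsample is marginally an independent sample of size $r$, and $\delta\le r^{-a}$. Theorem 3.1 therefore applies to it, with exceptional probabilities $O(r^{-k})$ for every $k$. These events are negligible in the expectations below, since $\hat h_{r,1}\le1$. Note also that

$$
\hat h(r,N)/h_n=N^{-1}\sum_i\hat h_{r,i}/h_r.
$$

In part 1, $E|\hat h_{r,1}/h_r-1|\to0$. The triangle inequality and Lemma 3.1 give the claims.

In part 2, $\delta\ge cr^{-1/3}$, and so $E\hat h_{r,1}\le C\delta$. Hence $E\hat h(r,N)/\delta\le C(r/n)^{1/5}\to0$, and Lemma S5(b) applies.

In part 3, let $J_i$ be the indicator of $\{\hat h_{r,i}>h_r/2\}$. Part 3 of Theorem 3.1 gives $E|\hat h_{r,i}/h_r-J_i|\to0$. Given the sample, the $J_i$ are independent, and their common mean is a U-statistic of order $r$. The variance of such a statistic is at most $r/n$ times that of its kernel (Hoeffding, 1948). Thus $N^{-1}\sum_iJ_i$ has mean $p_r$ and variance at most $1/N+r/n\to0$. ∎

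**Proof of Corollary 4.1.** We have $\lambda_n\to\infty$ and $\lambda_r\to0$, and (2) holds. Combine part 2 of Theorem 3.1 with part 1 of Theorem 4.1. ∎

**Proof of Theorem 5.1.**

*Part 1.* If $\kappa>0$, optimality fails at $\delta=n^{-1/4}$, by Theorem 3.1.

If $\kappa=0$, then $m_\delta=m+O(\delta^2)$. Put $h_1=\max(h_*,\delta\sqrt{\log n})$, which is $o(h_n)$ by (2). For $h\ge h_1$, we have $\bar m_h-m_\delta=\beta_h+o(h^2)$, as in the proof of Lemma 3.1. Hence (S1) and (S11) give

$$
R_n(h)=\{1+o(1)\}\{Bh^4+V/(nh)\}.
$$

For $h\le h_1$, (S13) gives $R_n(h)\ge c/(nh_1)$, which is of larger order than $M_n$. By (S9), $\hat h=\{1+o(1)\}h_n$, and Lemma 3.1 applies.

*Part 2, sufficiency.* Under (3), $U\bmod1$ is uniform and $\rho=0$. By (S2), $q_t\equiv1$ and $\rho_t\equiv0$. Therefore

$$
m_\delta-m=O(\delta^2),\qquad\bar m_h-m=O(h^2+\delta^2).
$$

Use Lemma S4 with $t_0=0$. Comparing with $h=n^{-1/5}$ in (S9) gives

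$$
R_n(\hat h)\le C(n^{-4/5}+\delta^4)=o(n^{-a}),
$$

so $\hat h\ge h_*$ by (S13). Since $\nu_\delta$ is now Lebesgue measure, $\|\bar m_h-m\|_\mu^2\le C\{\mathcal B(h)+\delta^4\}$. Then (S10)–(S12) give

$$
L_n(\hat h)\le C\{R_n(\hat h)+\delta^4+n^{-4/5}\}\le C(n^{-4/5}+\delta^4).
$$

*Part 2, necessity.* Take $\delta=n^{-1/5}$. If $\kappa>0$, Theorem 3.1 gives $L_n(\hat h)\ge c\delta^2$. Suppose instead that $\kappa=0$ and $\varphi(2\pi k)\ne0$ for some $k\ne0$. We show that $\delta^{-4}\inf_{h\le1/\log n}L_n(h)\to\infty$ in probability.

By (S2), $q_t$ is nonconstant and $\rho_t=-t^2(\log q_t)'$. So $\int_0^1\rho_t=0$, while $\alpha(t)=(\int_0^1\rho_t^2)^{1/2}$ is positive and continuous on $(0,\infty)$. Formula (S1), for Lebesgue measure, gives

$$
\|\beta_h-\delta\rho_tm'\|_\mu^2=\{B+o(1)\}h^4+\{D+O(\delta)\}\delta^2\alpha(t)^2+O\{\delta^2h\,\alpha(t)\}.
$$

The last term is bounded in modulus by $D\delta^2\alpha(t)^2/2+C\delta^2h^2$. With (S4), this yields

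$$
\delta^{-4}\|\bar m_h-m\|_\mu^2\ge c\{t^4+\alpha(t)^2/\delta^2\}-C(1+t)^2.
$$

For each $t_0>0$, the infimum of the right side over $t\ge t_0$ tends to infinity. By (S12), the same is true of $\delta^{-4}L_n$.

It remains to treat $t\le t_0$. If $U$ has a density, Lemma S5(a) gives $L_n(h)\ge c\delta^4/t_0$, with $c$ independent of $t_0\le1$. Since $t_0$ is arbitrary, this case is complete.

Let $U=0$. By the Bernstein and Whittle inequalities, every grid point $j\delta\in I_0$ carries between $cn\delta$ and $Cn\delta$ observations, with mean response $\bar Y_j=m(j\delta)+O(\delta)$. Also, $\max|Y_i|\le n$. If $|x-j\delta|\le\delta/4$, an observation at $(j+k)\delta$ has at most $e^{-k^2/(4t_0^2)}$ times the weight of one at $j\delta$. For such $x$ in the support of $w$,

$$
|\hat m_h(x)-\bar Y_j|\le C\delta\sum_{k\ge1}ke^{-k^2/(4t_0^2)}+o(\delta).
$$

Since $D>0$, a function that is constant on each of these half cells has $L_2(\mu)$ distance at least $c\delta$ from $m$ on their union. For $t_0$ small, it follows that $L_n(h)\ge c\delta^2$.

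*Part 3.* The sufficiency proof used neither $B>0$ nor the expansion of $\beta_h$ beyond $\beta_h=O(h^2)$. All its estimates depend on $m$ only through bounds on $|m|$, $|m'|$ and $|m''|$. This proves uniformity.

The lower bound of order $n^{-4/5}$ for squared $L_2$ error over this class holds even without rounding (Stone, 1982). For the term $\delta^4$, let

$$
m_\pm(x)=\pm c\delta^2\sin^3(2\pi x/\delta)
$$

on the cells that meet the support of $w$, and let $m_\pm=0$ elsewhere. For $c$ small, both functions belong to the class. With a uniform design and errors independent of $X$, reflection within each cell shows that they give the same law to $(X^\delta,Y)$. Since $\|m_+-m_-\|_\mu^2\asymp\delta^4$, every estimator has error at least of order $\delta^4$, with probability at least $1/2$, under one of them. ∎

**Proof of Corollary 5.1.** This extremal property is known in the theory of dither (Wannamaker et al., 2000), and we include a short proof. Condition (3) says that the fractional part $T\in[0,1)$ of $U$ is uniform and that $E(U\mid T)=0$. Since $U-T$ is an integer, $(U-T)(U-T+1)\ge0$. Taking conditional expectations gives $E(U^2\mid T)\ge T(1-T)$, so $EU^2\ge1/6$.

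Equality forces $U\in\{T,T-1\}$, with conditional probabilities $1-T$ and $T$. This is the triangular law. Its characteristic function, $\{\sin(u/2)/(u/2)\}^2$, satisfies (3). ∎
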